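# Exact Limits of Convex Feasibility for Gamma Variational Bayesian Joint Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaiswal, Honnappa and Rao recommend variational Bayes for chance constrained optimization partly because a suitable variational family keeps the feasible set convex. We determine how far this property extends for the product-Gamma family of their staffing application. We consider $m$ independent stations, each of which must cover an unknown arrival rate with a nonnegative combination of $d$ unknown service rates. The service rates have posterior shapes at least $a>1$, and the arrival rates have shape $a_0>1$. For every $m\ge2$ we find the exact confidence level above which the joint feasible set is convex for all $d$. This level is less than one if and only if $a_0<a^2-a+1$. Otherwise there are non-convex instances, with $d$ large, at every confidence level, although the posterior is log-concave. More arrival data can therefore destroy convexity. For one station, the exact threshold is the mass above the mode of the $\mathrm{Beta}(a,a_0)$ distribution, which is $1/2$ when $a=a_0$.

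## 1. Introduction

Consider $m$ service stations. Station $j$ has an unknown arrival rate $\lambda_j$ and uses $d$ resources with unknown service rates $\mu_{j1},\dots,\mu_{jd}$. A decision maker buys an amount $x_{ji}\ge0$ of each resource and wants capacity to cover demand at every station. Given a posterior or approximate posterior $Q$ and a confidence level $\beta\in(0,1)$, the feasible set is

$$
\mathcal F_\beta=\Big\{x\in\mathbb R_+^{md}:\ Q\Big(\sum_{i=1}^d x_{ji}\mu_{ji}\ge\lambda_j,\ j=1,\dots,m\Big)\ge\beta\Big\}. \tag{FS}
$$

Jaiswal, Honnappa and Rao [7] formulate the Bayesian joint chance constrained program (BJCCP) and its variational approximation (VBJCCP). One of their main arguments for the latter is convex feasibility. It rests on two criteria:

- Prékopa's theorem [10], which needs constraints that are jointly quasi-convex in the decision and the parameter.
- The theorem of Lagoa, Li and Sznaier [9], which needs a single linear constraint and a symmetric log-concave law.

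The staffing application in [7] uses a product-Gamma variational family and the stability constraint $c\mu>\lambda$. It has one decision variable, so convexity is not an issue there. With several resources the constraint becomes (FS), and neither criterion applies, because the constraint is bilinear and the Gamma law is skewed.

This paper finds the exact range in which convex feasibility survives. Let $Q$ be a product of Gamma laws, with service shapes at least $a>1$ and arrival shapes equal to $a_0>1$. Our contributions are the following.

1. For $m\ge2$, the set $\mathcal F_\beta$ is convex for all $d$ and all such shapes if and only if $\beta\ge\beta_m(a,a_0)$. The threshold is determined by one explicit scalar function (Theorem 4.2).
2. We have $\beta_m<1$ if and only if $a_0<a^2-a+1$. Shapes are essentially sample sizes. Hence, once the arrival sample exceeds roughly the square of the service sample, no confidence level guarantees convexity in all dimensions.
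3. For $m=1$ and any $d\ge2$, with $a$ the smallest service shape, $\mathcal F_\beta$ is convex if and only if $\beta$ is at least the mass above the mode of $\mathrm{Beta}(a,a_0)$ (Theorem 4.1).

All three follow from a dimension-free curvature inequality (Theorem 3.1) and an example showing that its constant is best possible (Proposition 3.1). The results hold at every sample size. They concern the convexity claim of [7], not its convergence rates.

### 1.1. Relevant Literature

A single linear chance constraint is convex for $\beta\ge1/2$ under Gaussian laws [8] and under symmetric log-concave laws [9]. For joint constraints with random coefficients, convexity is usually proved above a sufficiently high level that depends on the problem data. Henrion and Strugarek [6] treat independent Gaussian rows, and van Ackooij and Malick [15] treat elliptical laws. Zhang and Lisser [16] recently treated skewed generalized hyperbolic laws, in the separable case where the random variables do not multiply the decision. None of these results covers (FS).

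Schur convexity of tail probabilities of weighted Gamma sums is studied in [2, 11]. It compares weight vectors under majorization and does not give convexity of level sets.

We borrow three ideas. The use of first-order conditions to show that extremal weights take few distinct values follows Székely and Bakirov [14]. The derivation of concavity from a monotone concave recursion comes from the work of Shanthikumar and Yao on queueing networks [12, 13]. The reduction of a separable constraint to scalar convexity indices goes back to Debreu and Koopmans [4].

Section 2 fixes notation. Section 3 proves the curvature inequality and its sharpness, and Section 4 derives the thresholds. Section 5 returns to the model of [7]. The lemmas are proved in Section 7.

## 2. Notations and Definitions

Rescaling the coordinates of $x$ preserves convexity, so we may take all Gamma laws to have rate one. For a single station, let $\xi_i\sim\Gamma(a_i)$, $i=1,\dots,d$, and $\lambda\sim\Gamma(a_0)$ be independent, with $a_i\ge a>1$ and $a_0>1$. Write

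$$
k=a_0-1,\qquad N=a+k,\qquad S=\xi\cdot x,\qquad P(x)=Q(S\ge\lambda),\qquad L=-\log P .
$$

The set (FS) is $\{\sum_jL_j(x_j)\le-\log\beta\}$, where $L_j$ is the function $L$ of station $j$. We write $x>0$ when all coordinates are positive.

Let $p(s)=s^ke^{-s}/\Gamma(k+1)$ be the density of $\lambda$. For $x\ne0$ define

$$
D(x)=\mathbb E\,p(S),\qquad \mathbb E_x[\phi]=\frac{\mathbb E[\phi\,p(S)]}{D(x)},\qquad H=\mathbb E_x\Big[\frac kS\Big],\qquad \eta=\frac{1-H}{D}.
$$

Since $|p'(s)|\le C(1+1/s)$ and $\mathbb E[1/\xi_i]<\infty$, the function $P$ is $C^2$ on $\mathbb R_+^d\setminus\{0\}$, and $D,H,\eta$ are continuous there. For a direction $v$, put $U=\xi\cdot v$. As $p'=(k/s-1)p$,

$$
\nabla L\cdot v=-\frac DP\,\mathbb E_xU,\qquad
v^T\nabla^2L\,v=\frac DP\,\mathbb E_x\Big[U^2\Big(1-\frac kS\Big)\Big]+(\nabla L\cdot v)^2. \tag{1}
$$

For $x>0$, let $Y_i=x_i\xi_i$ and $\ell_i=1+1/x_i$. Under $\mathbb E_x$, the vector $Y$ has law

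$$
\nu_\ell(dy)\ \propto\ \Big(\sum_iy_i\Big)^k\prod_iy_i^{a_i-1}e^{-\ell_iy_i}\,dy. \tag{2}
$$

We use (2) to regard $H$ as a smooth function of $\ell\in(0,\infty)^d$. It is homogeneous of degree one.

**Definition 2.1 (Curvature index).** Let $B\sim\mathrm{Beta}(a,a_0)$ have density $b$ and mode $t^*=(a-1)/(N-1)$. Set

$$\beta^*=\beta^*(a,a_0)=Q(B\ge t^*).$$

For $\gamma\in(\beta^*,1)$, let $t\in(0,t^*)$ solve $Q(B\ge t)=\gamma$, and define

$$
\kappa(\gamma)=1+\frac{\gamma}{t(1-t)b(t)}\Big[N(t^*-t)-\frac{(1-t^*)^2}{t^*-t}\Big].
$$

For $\gamma\le\beta^*$ set $\kappa(\gamma)=-\infty$. Finally, let $\beta^\dagger=\sup\{\gamma\in(0,1):\kappa(\gamma)<0\}$.

The Beta law arises from a single resource of shape $a$. If its amount is $y$ and $t=1/(1+y)$, then $P=Q(B\ge t)$. Moreover $S\sim\Gamma(N,\text{rate }1/(1-t))$ under $\mathbb E_x$, and

$$
D=\frac{t\,b(t)}N,\qquad H=\frac{1-t^*}{1-t},\qquad \eta=\frac{N(t^*-t)}{t(1-t)b(t)}. \tag{3}
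$$

Denote these values of $D$ and $\eta$ at level $P=\gamma$ by $D_a(\gamma)$ and $\eta_a(\gamma)$. For $\gamma>\beta^*$ we have $\eta_a>0$ and

$$
\kappa(\gamma)=1+\gamma\Big[\eta_a-\frac{(1/D_a-\eta_a)^2}{N\eta_a}\Big]. \tag{4}
$$

## 3. Curvature of the Chance Constraint

We bound the second derivative in (1) in terms of $D$ and $H$, and then show that a single resource is the worst case. Let $f_\ell$ be the density of $\sum_i\xi_i/\ell_i$, and let $\theta(s,\ell)=-f_\ell'(s)/f_\ell(s)$.

**Lemma 3.1.**

(i) The map $(r,\ell)\mapsto\theta(1/r,\ell)$ is concave on $(0,\infty)^{d+1}$.

(ii) The map $s\mapsto\theta(s,\ell)+(a-1)/s$ is nondecreasing. Equivalently, $f_\ell(s)/s^{a-1}$ is log-concave.

**Lemma 3.2.** The function $H(\ell)$ is concave on $(0,\infty)^d$.

For integer shapes, $H$ is the throughput of a closed Jackson network with $k$ customers. This is why queueing arguments are relevant. Its concavity gives two moment inequalities.

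**Lemma 3.3.** Let $x>0$ and $U=\xi\cdot v$. Put $\tilde U=U-\mathbb E_xU$ and $\sigma^2=\mathbb E_x\tilde U^2$. Then

$$
\mathbb E_x[\tilde U^2k/S]\le H\sigma^2,\qquad \big|\mathbb E_x[\tilde Uk/S]\big|\le H\sigma/\sqrt N .
$$

The next two lemmas reduce all dimensions and shapes to (3).

**Lemma 3.4.** Fix $a_0$ and let $A>a$. Then $\beta^*(A,a_0)<\beta^*(a,a_0)$, and $\eta_A(\gamma)\ge\eta_a(\gamma)$ for all $\gamma>\beta^*(a,a_0)$.

**Lemma 3.5.** If $x>0$ and $P(x)=\gamma>\beta^*$, then $D(x)\ge D_a(\gamma)$ and $\eta(x)\ge\eta_a(\gamma)$.

**Theorem 3.1.** Let $d\ge1$ and $a_i\ge a$ for all $i$. If $x>0$ and $P(x)=\gamma>\beta^*$, then for every $v\in\mathbb R^d$,

$$
v^T\nabla^2L(x)\,v\ \ge\ \kappa(\gamma)\,\big(\nabla L(x)\cdot v\big)^2 .
$$

*Proof.* Lemma 3.5 gives $\eta>0$, so $H<1$. Let $u=\mathbb E_xU$. By Lemma 3.3, and then by minimizing over $\sigma$,

$$
\mathbb E_x\Big[U^2\Big(1-\frac kS\Big)\Big]\ge(1-H)(u^2+\sigma^2)-\frac{2|u|\sigma H}{\sqrt N}\ge u^2\Big[1-H-\frac{H^2}{N(1-H)}\Big].
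$$

Substitute this in (1) and use $H/D=1/D-\eta$. We obtain

$$
v^T\nabla^2L\,v\ge\Big(1+\gamma\Big[\eta-\frac{(1/D-\eta)^2}{N\eta}\Big]\Big)(\nabla L\cdot v)^2 .
$$

Lemma 3.5 gives $\eta\ge\eta_a$ and $0<1/D-\eta\le1/D_a-\eta_a$. By (4), the coefficient is at least $\kappa(\gamma)$. ∎

The following example shows that $\kappa$ cannot be improved at any level. It starts from a decision that uses one resource and moves toward a mixture of all the others.

**Proposition 3.1.** Let $a_1=a$, let $a_i\ge a$ for all $i$, and let $\gamma\in(0,1)$.

(i) If $\gamma<\beta^*$ and $d\ge2$, there are $x>0$ and $v$ with $P(x)=\gamma$, $\nabla L\cdot v=0$ and $v^T\nabla^2L\,v<0$.

(ii) For every real $\kappa'>\kappa(\gamma)$ and all sufficiently large $d$, there are $x>0$ and $v$ with $P(x)=\gamma$, $\nabla L\cdot v=1$ and $v^T\nabla^2L\,v<\kappa'$.

*Proof.* First take $x=(y,0,\dots,0)$ with $P(x)=\gamma$. Under $\mathbb E_x$, the variable $S$ is Gamma with shape $N$. The variables $\xi_2,\dots,\xi_d$ are independent of $S$ and keep their original laws. Let $Z$ be $S$ standardized to mean zero and variance one. The Gamma moment formulas give

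$$\mathbb E_x[Z^2k/S]=H,\qquad \mathbb E_x[Zk/S]=-H/\sqrt N.$$

Given real numbers $u$ and $\sigma$, choose $v_1$ and $v_2=\dots=v_d$ so that $U=u+\sigma Z+V$, where $V=v_2\sum_{i\ge2}(\xi_i-a_i)$. Then $\operatorname{Var}V=(u-\sigma\sqrt N)^2/\sum_{i\ge2}a_i$, and

$$
\mathbb E_x\Big[U^2\Big(1-\frac kS\Big)\Big]=(1-H)(u^2+\sigma^2+\operatorname{Var}V)+\frac{2u\sigma H}{\sqrt N}. \tag{5}
$$

For (i), formula (3) gives $H>1$. Take $u=0$ and $\sigma=1$.

For (ii), take $u=-\gamma/D$, so that $\nabla L\cdot v=1$. If $\gamma>\beta^*$, take $\sigma=-uH/(\sqrt N(1-H))$. As $d\to\infty$ we have $\operatorname{Var}V\to0$, and (1), (4) and (5) give $v^T\nabla^2L\,v\to\kappa(\gamma)$. If $\gamma\le\beta^*$, then $H\ge1$, and (5) tends to $-\infty$ as $\sigma\to+\infty$.

Finally, move $x$ slightly into the open orthant along the level set of $P$. Add a small multiple of $x$ to $v$ to restore the value of $\nabla L\cdot v$. The strict inequalities persist because $P$ is $C^2$ up to the boundary. ∎

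## 4. Thresholds for Convex Feasibility

We need a local test for convexity and the sign of $\kappa$.

**Lemma 4.1.** Let $\mathcal L(x)=\sum_jL_j(x_j)$. The set $\mathcal F_\beta$ is convex if and only if $v^T\nabla^2\mathcal L(x)\,v\ge0$ whenever $x>0$, $\mathcal L(x)=-\log\beta$ and $\nabla\mathcal L(x)\cdot v=0$.

**Lemma 4.2.** The map $\kappa:(0,1)\to[-\infty,\infty)$ is continuous. It is negative on $(0,\beta^\dagger)$, and it is nonnegative and increasing on $[\beta^\dagger,1)$. Moreover, $\beta^\dagger<1$ if and only if $a_0<a^2-a+1$.

**Theorem 4.1.** Let $m=1$, $d\ge2$, $a=\min_{1\le i\le d}a_i>1$ and $a_0>1$. Then $\mathcal F_\beta$ is convex if and only if $\beta\ge\beta^*(a,a_0)$. In particular, the threshold is $1/2$ when $a=a_0$.

*Proof.* For $\beta>\beta^*$, combine Theorem 3.1 with Lemma 4.1. The set $\mathcal F_{\beta^*}$ is the closure of the increasing union of these convex sets. For $\beta<\beta^*$, combine Proposition 3.1(i) with Lemma 4.1. ∎

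For $m\ge2$, call a vector $(\gamma_1,\dots,\gamma_m)\in(0,1)^m$ *bad* if

$$
\sum_j\kappa(\gamma_j)\,w_j^2<0\quad\text{for some }w\in\mathbb R^m\text{ with }\sum_jw_j=0,
$$

with the convention $-\infty\cdot0=0$. Define

$$\beta_m(a,a_0)=\sup\{\gamma_1\cdots\gamma_m:\ (\gamma_1,\dots,\gamma_m)\text{ is bad}\}.$$

**Theorem 4.2.** Let $m\ge2$ and $a,a_0>1$, and let every arrival rate have shape $a_0$.

(i) If $\beta\ge\beta_m$, then $\mathcal F_\beta$ is convex for every $d$ and all service shapes at least $a$.

(ii) If $\beta<\beta_m$ and all service shapes equal $a$, then $\mathcal F_\beta$ is non-convex for all sufficiently large $d$.

(iii) We have $(\beta^\dagger)^2\le\beta_m\le\beta^\dagger$. In particular, $\beta_m<1$ if and only if $a_0<a^2-a+1$.

*Proof.* We first show that the products of bad vectors fill exactly the interval $(0,\beta_m)$. The bad vectors form an open set, so the supremum is not attained.

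A bad vector has a coordinate with negative index, say $\kappa(\gamma_1)<0$. Lower $\gamma_2$ continuously toward zero. While $\gamma_2\ge\beta^\dagger$, its index decreases by Lemma 4.2, so the same $w$ shows that the vector is bad. Once $\gamma_2<\beta^\dagger$, the vector $w=(1,-1,0,\dots,0)$ does so. Hence every smaller product also occurs.

(i) Let $x>0$ satisfy $\mathcal L(x)=-\log\beta$, and put $\gamma_j=e^{-L_j(x_j)}$. These numbers have product $\beta\ge\beta_m$, so the vector is not bad. In particular, every $\gamma_j$ exceeds $\beta^*$. If $\nabla\mathcal L\cdot v=0$, the numbers $w_j=\nabla L_j\cdot v_j$ sum to zero. Theorem 3.1 gives

$$v^T\nabla^2\mathcal L\,v\ge\sum_j\kappa(\gamma_j)w_j^2\ge0,$$

and Lemma 4.1 applies.

(ii) Take a bad vector with product $\beta$, together with its $w$. Choose real numbers $\kappa_j>\kappa(\gamma_j)$ with $\sum_j\kappa_jw_j^2<0$. For large $d$, Proposition 3.1(ii) supplies a point $x_j$ and a direction $v_j$ for each pair $(\gamma_j,\kappa_j)$. At $x=(x_1,\dots,x_m)$, the direction $(w_1v_1,\dots,w_mv_m)$ is tangent to the level set of $\mathcal L$ and has negative second derivative. Lemma 4.1 gives non-convexity.

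(iii) A bad vector has a coordinate below $\beta^\dagger$, which gives the upper bound. Any vector with $\gamma_1,\gamma_2<\beta^\dagger$ is bad, which gives the lower bound. The last assertion follows from Lemma 4.2. ∎

**Corollary 4.1.** Allow each station its own pair $(a,a_0)$, with both entries greater than one. Then $\mathcal F_\beta$ is convex whenever $\beta$ is at least the largest of the corresponding values $\beta^\dagger$.

*Proof.* On the level set of $\mathcal L$, each station has level $\gamma_j\ge\beta$, and hence a nonnegative index. Apply Theorem 3.1 and Lemma 4.1. ∎

**Example 4.1.** For $a=a_0=2$, we have $\gamma=(1-t)^2(1+2t)$ and

$$\kappa(\gamma)=\frac{1-4t}{6t^2(1-2t)}.$$

Thus $\beta^\dagger=27/32$, and $\mathcal F_\beta$ is convex for all $m$ and $d$ when $\beta\ge27/32$. Now raise $a_0$ to $3$, which under a conjugate prior takes one more inter-arrival observation per station. Then $a_0=a^2-a+1$. For every $\beta<1$, the two-station set is non-convex once $d$ is large enough.

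The restriction does not disappear in large samples. Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

**Corollary 4.2.** If $a\to\infty$ and $a_0/a\to\tau\in(0,\infty)$, then $\beta^\dagger\to\Phi(z_\tau)$, where $z_\tau$ is the positive root of

$$z\big(z+\varphi(z)/\Phi(z)\big)=\tau .$$

*Proof.* Put $t=t^*-z\sqrt{t^*(1-t^*)/N}$ with $z>0$ fixed. The local normal limit of the Beta density gives $\gamma\to\Phi(z)$ and

$$\kappa(\gamma)\to1+\frac{\Phi(z)}{\varphi(z)}\Big(z-\frac\tau z\Big).$$

Since $z+\varphi(z)/\Phi(z)$ is increasing, this limit is negative for $z<z_\tau$ and positive for $z>z_\tau$. Lemma 4.2 completes the proof. ∎

## 5. Application

In the staffing model of [7], the delay probability of an $M/M/c$ queue is increasing in $\lambda/\mu$. For fixed $c$, the quality-of-service and stability constraints therefore reduce to $\lambda\le r\mu$ for a constant $r$, up to a null set. If the service rate is a linear combination of resource rates, these constraints have the form (FS). The decision here is the resource mix, and the number of servers is fixed.

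Suppose each service rate is estimated from $n$ exponential observations, and each arrival rate from $n_0$.

### 5.1. Conjugate priors

Under independent Gamma priors of shape $\alpha$, the variational posterior equals the exact posterior, with $a=n+\alpha$ and $a_0=n_0+\alpha$. Theorems 4.1 and 4.2 then apply to both (BJCCP) and (VBJCCP), for every dataset.

Take $\beta=0.9$ and $n$ large. If $n_0=n$, then $\beta^\dagger\approx0.80$, so the feasible set is convex for all $m$ and $d$. If $n_0=3n$, then $(\beta^\dagger)^2\approx0.91$, so it is non-convex for $m\ge2$ and large $d$. Tripling the arrival data, with the service data unchanged, destroys convexity.

### 5.2. Inverse-Gamma priors

The experiments in [7] use inverse-Gamma priors and a product-Gamma approximation. The evidence lower bound (ELBO) then separates over the rates, and the fitted shapes stay close to the sample sizes.

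**Lemma 5.1.** Let a rate have an inverse-Gamma prior with shape $\alpha$ and scale $\beta_0$. Suppose that $n\ge\alpha+2$ exponential observations have sum $T$. At every stationary point of the ELBO over Gamma laws, the shape $A$ satisfies

$$n-\alpha<A<n-\alpha+\frac{8\beta_0T}{n-\alpha}.$$

Since $\beta^*(a,a_0)=1-\beta^*(a_0,a)$, Lemma 3.4 shows that $\beta^*$ increases in $a_0$. Its limit as $a_0\to\infty$ is $Q(\Gamma(a)\ge a-1)$.

For the choice $\alpha=1$ made in [7] and any $n\ge4$, we therefore have $\beta^*\le Q(\Gamma(3)\ge2)=5e^{-2}<0.7$. The one-station set is thus convex at all three levels $0.7$, $0.8$ and $0.9$ used there. This holds for every dataset, every $d$, and every local optimum of the ELBO. For several stations, Corollary 4.1 gives a sufficient level in terms of the fitted shapes.

## 6. Conclusion

For the capacity constraint (FS) under a product-Gamma posterior, the convex feasibility advocated in [7] extends beyond symmetric laws and jointly quasi-convex constraints, up to the exact levels $\beta^*$ and $\beta_m$. For joint constraints, a guarantee valid in all dimensions exists precisely when $a_0<a^2-a+1$. We have not treated stations that share unknown parameters, and we have not determined the smallest $d$ at which joint convexity fails.

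## 7. Proofs

**Proof of Lemma 3.1.** The case $d=1$ is immediate, so let $d\ge2$. Scaling gives $\theta(1/r,\ell)=r\,\theta(1,\ell/r)$. The perspective of a concave function is concave, so for (i) it suffices to show that $\theta(1,\cdot)$ is concave.

*Regularization.* Fix $\epsilon>0$. Let $\chi_i(y)=-(a_i-1)/y$ for $y\ge\epsilon$, and continue it by its tangent line for $y<\epsilon$. Then $\chi_i$ is increasing, concave and Lipschitz on $\mathbb R$. Define $g_i>0$ by

$$-g_i'/g_i=\ell_i+\chi_i,\qquad g_i(y)=y^{a_i-1}e^{-\ell_iy}\ \text{ for }y\ge\epsilon .$$

Let $\pi$ be the probability law on the hyperplane $\sum_iy_i=1$ with density proportional to $g(y)=\prod_ig_i(y_i)$. It has Gaussian tails. Put

$$
\theta_\epsilon(\ell)=\mathbb E_\pi[\ell_1+\chi_1(Y_1)]=-\frac{(g_1'*g_2*\cdots*g_d)(1)}{(g_1*\cdots*g_d)(1)}.
$$

The functions $g_i$ and $y_+^{a_i-1}e^{-\ell_iy}$ differ only on $(-\infty,\epsilon]$. For small $\epsilon$, both are nondecreasing there, both have derivative at least their value, and their common value at $\epsilon$ tends to zero. Hence $g_i\to y_+^{a_i-1}e^{-\ell_iy}$ in $L^1$ and uniformly, and the derivatives converge in $L^1$. It follows that $\theta_\epsilon(\ell)\to\theta(1,\ell)$.

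*A diffusion with velocity $\theta_\epsilon$.* With independent Brownian motions $W_i$, consider

$$
dX_i=\big[\ell_i+\chi_i(X_{i+1}-X_i)\big]dt+dW_i,\qquad i=1,\dots,d,\qquad X_{d+1}=X_1+1 .
$$

The gaps $Y_i=X_{i+1}-X_i$ form a diffusion on the hyperplane $\sum_iy_i=1$. With indices taken modulo $d$, its generator is

$$
\mathcal A\phi=\sum_i\Big[\tfrac12(\partial_i-\partial_{i-1})^2\phi-(\ell_i+\chi_i)(\partial_i-\partial_{i-1})\phi\Big]
=\frac1g\sum_i\partial_i\big(g\,(\partial_i-\partial_{i-1})\phi\big).
$$

The vector field $((\partial_i-\partial_{i-1})\phi)_i$ is tangent to every hyperplane $\sum_iy_i=\text{const}$. Hence $\int\mathcal A\phi\,d\pi=0$ for smooth compactly supported $\phi$. For a diffusion with Lipschitz coefficients, this identity implies that $\pi$ is stationary (Echeverría's theorem [5, Theorem 4.9.17]). If $X_1(0)=0$ and the initial gaps have law $\pi$, then $\mathbb EX_1(t)=t\,\theta_\epsilon(\ell)$.

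*Concavity.* For a small enough step size, each coordinate of an Euler step is nondecreasing in the current state and jointly concave in the state and $\ell$. The step also commutes with adding a constant to all coordinates, so it is nonexpansive in the supremum norm. Iterate and pass to the limit, with the noise fixed. This shows that $X_1(t)$ is concave in $\ell$ for a fixed initial state, and that two solutions never exceed their initial distance.

Therefore, starting from $X(0)=0$, the concave functions $\ell\mapsto\mathbb EX_1(t)/t$ converge to $\theta_\epsilon(\ell)$. Letting $\epsilon\to0$ proves (i).

*Part (ii).* Let $\bar a=\sum_ia_i$ and $\Delta\sim\mathrm{Dirichlet}(a_1,\dots,a_d)$. Since $f_\ell(s)\propto s^{\bar a-1}\mathbb E e^{-s\ell\cdot\Delta}$,

$$
\theta(s,\ell)=\frac{\mathbb E[\ell\cdot\Delta\,e^{-s\ell\cdot\Delta}]}{\mathbb E[e^{-s\ell\cdot\Delta}]}-\frac{\bar a-1}{s}. \tag{6}
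$$

In particular, $\theta(s,\ell)\to\ell_{\min}$ as $s\to\infty$. Differentiating instead the $i$th factor of the convolution gives

$$
\theta(s,\ell)=\ell_i-(a_i-1)\,\mathbb E\Big[\frac{\ell_i}{\xi_i}\,\Big|\,\sum_j\frac{\xi_j}{\ell_j}=s\Big]\le\ell_i-\frac{a-1}{s}. \tag{7}
$$

So the concave function $r\mapsto\theta(1/r,\ell)+(a-1)r$ is at most $\ell_{\min}$, which is its limit as $r\downarrow0$. It is therefore nonincreasing. ∎

**Proof of Lemma 3.2.** Put $F(r,\ell)=\theta(1/r,\ell)-kr$. By Lemma 3.1, $F$ is jointly concave and $\partial_rF\le-k$. By (6), $F\ge-(\bar a+k-1)r$. Concavity then gives $\partial_rF\ge-(\bar a+k-1)$, so $F$ is Lipschitz in $r$. Consider

$$dR=F(R,\ell)\,dt+\sqrt2\,R\,dW .$$

Write $R=\mathcal E z$, where $\mathcal E_t=e^{\sqrt2W_t-t}$. Then $z$ solves the ordinary differential equation $\dot z=F(\mathcal Ez,\ell)/\mathcal E$. Its solutions stay positive and finite.

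The right side of this equation is jointly concave in $(z,\ell)$. Thus the average of the solutions for $\ell$ and $\ell'$ is a subsolution for $(\ell+\ell')/2$. By scalar comparison, $R_t$ is concave in $\ell$ when $R_0=1$.

The speed density of $R$ is proportional to

$$r^{-2}\exp\Big(\int^r F(u,\ell)u^{-2}\,du\Big)\ \propto\ r^{-k-2}f_\ell(1/r).$$

This is the law of $1/S$ under $\nu_\ell$, which is consequently stationary. Since $\partial_rF\le-k$, two solutions driven by the same noise satisfy $\mathbb E|R_t-\tilde R_t|\le e^{-kt}\mathbb E|R_0-\tilde R_0|$. Hence $k\,\mathbb ER_t\to H(\ell)$, and $H$ is a limit of concave functions. ∎

**Proof of Lemma 3.3.** Write $U=w\cdot Y$. Differentiating the exponential family (2) twice gives

$$w^T\nabla^2H\,w=\mathbb E_x[\tilde U^2(k/S-H)].$$

The first inequality now follows from Lemma 3.2.

Under $\mathbb E_x$, the variable $S$ has density proportional to $s^kf_\ell(s)$. The function $h(s)=\theta(s,\ell)+(a-1)/s$ is nondecreasing by Lemma 3.1. Integration by parts gives $\mathbb E_xh(S)=(N-1)\mathbb E_x[1/S]$ and $\mathbb E_x[Sh(S)]=N$. Since $S$ and $h(S)$ have nonnegative covariance,

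$$\mathbb E_xS\cdot\mathbb E_x[1/S]\le N/(N-1).$$

Let $\bar s=\mathbb E_xS$ and $\bar r=\mathbb E_x[1/S]$, so that $\bar r-1/\bar s\le\bar r/N$. By Cauchy–Schwarz and the first inequality,

$$
\Big(\mathbb E_x\Big[\tilde U\Big(\frac1S-\frac1{\bar s}\Big)\Big]\Big)^2\le\mathbb E_x\Big[\frac{\tilde U^2}S\Big]\,\mathbb E_x\Big[S\Big(\frac1S-\frac1{\bar s}\Big)^2\Big]\le\bar r\sigma^2\Big(\bar r-\frac1{\bar s}\Big)\le\frac{\bar r^2\sigma^2}N .
$$

As $\mathbb E_x\tilde U=0$ and $H=k\bar r$, this is the second inequality. ∎

**Proof of Lemma 3.4.** Monotonicity of the mass above a Beta mode is known [1]; we include a short proof. Let $q=A-1$. Center $\mathrm{Beta}(A,a_0)$ at its mode, and scale it so that its density is proportional to $e^{-V(w)}$ with $V(0)=0$ and $V''(0)=1$. Then

$$
V'(w)=\frac{w}{(1+e_1w)(1-e_2w)},\qquad e_1=\sqrt{\frac{k}{q(q+k)}},\qquad e_2=\sqrt{\frac{q}{k(q+k)}}.
$$

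As $q$ grows, $e_1$ strictly decreases and $e_2$ strictly increases. So $e^{-V}$ increases on $w<0$ and decreases on $w>0$. The mass above the mode therefore strictly decreases.

For the second claim, use $G=1-\gamma$ as the independent variable and write $N_A=A+k$. From (3) for shape $A$, together with $dG=b(t)\,dt$, we obtain

$$
D'=1-\frac{N_A-1}{N_A}H,\qquad H'=\frac H{N_AD}\Big(\frac{N_A-1}kH-1\Big).
$$

Put

$$\omega_A=\sqrt{\frac{A-1}{kN_A}}\;\frac HD>0,\qquad \zeta_A=\frac{A-1-k}{\sqrt{kN_A(A-1)}}.$$

Substitution gives

$$
\eta_A'=-\eta_A^2-\omega_A^2,\qquad(\log\omega_A)'=-\Big(1+\frac1{N_A}\Big)\eta_A+\zeta_A\omega_A .
$$

The number $\zeta_A$ is increasing in $A$. Let $\Delta_1=\eta_a-\eta_A$ and $\Delta_2=\log(\omega_A/\omega_a)$. Write $\omega_A-\omega_a=\varrho\Delta_2$, where $\varrho$ is positive and continuous. Then

$$
\begin{aligned}
\Delta_1'&=-(\eta_a+\eta_A)\Delta_1+\varrho(\omega_A+\omega_a)\Delta_2,\\
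\Delta_2'&=\Big(1+\frac1{N_A}\Big)\Delta_1+\zeta_A\varrho\,\Delta_2+\Big(\frac1{N_a}-\frac1{N_A}\Big)\eta_a+(\zeta_A-\zeta_a)\omega_a .
\end{aligned}
$$

On $(0,G^*]$, where $G^*=1-\beta^*(a,a_0)$, this linear system has positive off-diagonal coefficients and nonnegative forcing. It therefore preserves the nonnegative quadrant.

As $G\downarrow0$ we have $G\sim t\,b(t)/A$, so

$$G\eta_A\to1-\frac{k}{A(A+k-1)}.$$

This limit is strictly increasing in $A$, so $\Delta_1<0$ near zero. Suppose $\Delta_1$ has a first zero in $(0,G^*]$. At that point $\Delta_1'\ge0$, which forces $\Delta_2\ge0$. It follows that $\Delta_1(G^*)\ge0$, that is, $\eta_A(G^*)\le\eta_a(G^*)=0$. But the first claim and (3) give $\eta_A(G^*)>0$, a contradiction. ∎

**Proof of Lemma 3.5.** *The bound on $D$.* Let $f$ be the density of $S$ under $Q$. Let $f_a$ be the density of the capacity of a single resource of shape $a$ at the same level $\gamma$. Write $F_0$ for the distribution function of $\lambda$. Then $f-f_a$ is orthogonal to both $1$ and $F_0$.

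By Lemma 3.1(ii), $\log(f/f_a)$ is concave. So either $f=f_a$, or $\{f>f_a\}$ is an interval $I$. Since $p$ is log-concave, $p=\Psi(F_0)$ for a concave function $\Psi$ on $[0,1]$. Let $\Lambda$ be the affine function that agrees with $\Psi$ at the endpoints of $F_0(I)$. Then $(p-\Lambda(F_0))(f-f_a)\ge0$ everywhere. Integrating gives $D(x)\ge D_a(\gamma)$.

*The bound on $\eta$.* Minimize $\eta$ over the compact set $\{x\in\mathbb R_+^d:P(x)=\gamma\}$. At a minimizer, delete the zero coordinates and merge equal coordinates by adding their shapes. If one coordinate remains, the minimum equals $\eta_A(\gamma)$ for some $A\ge a$, and Lemma 3.4 finishes the proof.

Otherwise we have an interior constrained minimizer of a problem with $d\ge2$ and distinct $\ell_i$. We show that this is impossible.

Use the coordinates $\ell$. Let $\bar y_i$ and $C_{ij}$ be the means and covariances under $\nu_\ell$, so that $\partial_j\bar y_i=-C_{ij}$. Write $H_i=\partial_iH$ and $\tilde\ell_i=\ell_i-H$. Integration by parts gives $H=\int\theta(S,\ell)\,d\nu_\ell$, so (7) shows that $\tilde\ell_i>0$.

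Integration by parts in $y_i$ gives $a_i-\ell_i\bar y_i+k\mathbb E_x[Y_i/S]=0$. Also $H_i=H\bar y_i-k\mathbb E_x[Y_i/S]$. Hence, identically in $\ell$,

$$
H_i=a_i-\tilde\ell_i\bar y_i,\qquad H_{ij}=H_j\bar y_i+\tilde\ell_iC_{ij}\quad(i\ne j). \tag{8}
$$

Next, $\partial_iP=-D\bar y_i/(\ell_i-1)$ and $\partial_i\log D=a_i/(\ell_i-1)-\bar y_i$. With (8), this yields

$$
D\,\partial_i\eta=-\frac{\tilde\ell_iH_i+(1-H)^2\bar y_i}{\ell_i-1}.
$$

The Lagrange condition therefore says that $\tilde\ell_iH_i=\rho\,\bar y_i$ for all $i$, with a common constant $\rho$. Euler's identity $\sum_i\ell_iH_i=H$ shows that $\rho>0$ and $0<H_i\le H/\ell_i<1$.

Comparing the expressions for $H_{ij}$ and $H_{ji}$ in (8) gives, for $i\ne j$,

$$
C_{ij}=\frac{H_i\bar y_j-H_j\bar y_i}{\tilde\ell_i-\tilde\ell_j}=-\frac{\rho\,\bar y_i\bar y_j}{\tilde\ell_i\tilde\ell_j}<0,\qquad\text{and hence}\qquad H_{ij}=0 .
$$

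Homogeneity gives $\sum_jH_{ij}\ell_j=0$, so the whole Hessian of $H$ vanishes at this point. By Lemma 3.2, each function $\ell\mapsto w^T\nabla^2H\,w$ then attains its maximum here. Consequently all third derivatives of $H$ vanish as well.

Now differentiate the two expressions for $H_{12}$ in (8) with respect to $\ell_2$. They give

$$
\tilde\ell_1\,\partial_2C_{12}=2H_2C_{12}<0,\qquad
\tilde\ell_2\,\partial_2C_{12}=H_1C_{22}-(1-H_2)C_{12}>0 .
$$

Since $\tilde\ell_1,\tilde\ell_2>0$, this is a contradiction. ∎

**Proof of Lemma 4.1.** Along each ray in the open orthant, $\mathcal L$ decreases from $\infty$ to $0$, with $\nabla\mathcal L\cdot x<0$. Define $g(x)>0$ by $\mathcal L(x/g(x))=-\log\beta$. The function $g$ is $C^2$ and homogeneous of degree one, and $x$ is feasible exactly when $g(x)\ge1$. Where $g(x)=1$ and $\nabla\mathcal L\cdot v=0$, implicit differentiation gives

$$v^T\nabla^2g\,v=\frac{v^T\nabla^2\mathcal L\,v}{\nabla\mathcal L\cdot x}.$$

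Also $\nabla^2g\,x=0$. The stated condition therefore makes $g$ concave, so $\mathcal F_\beta$ is convex inside the open orthant. Adding $\epsilon\mathbf 1$ to feasible points and letting $\epsilon\downarrow0$ extends this to the closed orthant.

Conversely, suppose the condition fails at $(x,v)$. Then both points $x\pm\epsilon v$ are strictly feasible for small $\epsilon>0$. They remain feasible after multiplication by a number slightly less than one, but their midpoint is then infeasible. ∎

**Proof of Lemma 4.2.** Continuity follows from Definition 2.1, since $\kappa\to-\infty$ as $t\uparrow t^*$. Write $\kappa=K(t)/M(t)$, where

$$
M(t)=\frac{t(1-t)b(t)}{Q(B\ge t)},\qquad K(t)=M(t)+N(t^*-t)-\frac{(1-t^*)^2}{t^*-t}.
$$

Since $(t(1-t)b)'=(a-(N+1)t)\,b$, we have $M(t)=(N+1)\mathbb E[B\mid B\ge t]-a$. So $M$ is increasing and $M(0)=0$.

We use Borell's theorem [3] in the following form. If $h^{1/q}$ is concave on a convex set, with $q>0$, then the integral of $h$ over two of its variables has a concave $1/(q+2)$ power on its support. The function $b^{1/(N-1)}$ is concave on $(0,1)$. Thus

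$$J(t)=\iint_{t<u<v<1}b(v)\,du\,dv$$

has a concave $1/(N+1)$ power. This means $JJ''/J'^2\le N/(N+1)$. The left side equals the derivative of $\mathbb E[B\mid B\ge t]$, so $M'\le N$.

Therefore $K$ is strictly decreasing on $[0,t^*)$ and tends to $-\infty$. Its initial value is

$$
K(0)=\frac{N(t^*)^2-(1-t^*)^2}{t^*}=\frac{a(a-1)-k}{a-1}.
$$

So $K$ takes positive values exactly when $k<a(a-1)$, that is, when $a_0<a^2-a+1$. Where $K\ge0$, the ratio $K/M$ decreases in $t$. Since $\gamma$ also decreases in $t$, all the claims follow. ∎

**Proof of Lemma 5.1.** Let $q=n-\alpha$, and parametrize the Gamma law by its shape $A$ and mean $u$. The ELBO is finite only for $A>1$. Let $\psi$ be the digamma function. Up to a constant, the ELBO is

$$
q\log(u/A)+(q-A)\psi(A)+A+\log\Gamma(A)-Tu-\frac{\beta_0A}{(A-1)u}.
$$

Its stationarity equations are

$$
(A-q)\Big(\psi'(A)-\frac1A\Big)=\frac{\beta_0}{(A-1)^2u},\qquad T=\frac qu+\frac{\beta_0A}{(A-1)u^2}.
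$$

Recall that $\psi'(A)-1/A>1/(2A^2)$. The first equation gives $A>q\ge2$, and then $A-q<8\beta_0/u$. The second gives $u>q/T$. ∎
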